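# On the Sharpening Property of Bayesian Strength Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian strength of a class in $k$-nearest neighbor classification is the posterior probability that it is the most likely class at the test point. Ghosh, Chaudhuri and Murthy proved that, under a positive symmetric prior density, the strength of the best class converges to one. This article derives their theorem from a single elementary inequality, which uses only that the multinomial likelihood is a product of nonnegative powers. The likelihood is never maximized, and no entropy inequality, compactness argument or uniform approximation is needed. The proof dispenses with symmetry, applies to every prior of full support, and gives an exponential bound valid for every sample. We also show that symmetry without positivity suffices for two classes, but not for three or more.

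**Index Terms :** Bayesian strength function, multinomial likelihood, nearest neighbor classification, posterior consistency, prior distribution.

## 1 Introduction

A nearest neighbor classifier [3] compares the numbers of votes that the classes receive from the $k$ training observations closest to a test point. To measure how decisive such a vote is, Ghosh, Chaudhuri and Murthy [8] placed a prior on the local class probabilities and computed the posterior probability that each of them is the largest. Their main theoretical result [8, Theorem 2.2] says that this *Bayesian strength* tends to one for the best class and to zero for the others. Their proof exchanges two coordinates by symmetry and splits the resulting integral into two parts. The part near a tie is handled by a separate lemma, which involves a constrained maximization and two continuity estimates.

The theorem can also be deduced from the consistency of multinomial posteriors, which goes back to Freedman [5]. Versions that depend only on the observed frequencies, and hence apply to neighbor counts, are available in Diaconis and Freedman [4], Ganesh and O'Connell [7], and Fudenberg, Lanzani and Strack [6]. These are the closest earlier results, and citing them would leave the work to their proofs. That work consists of separating the likelihood on the unwanted set from its maximum by means of relative entropy, and showing that the integrated likelihood is not much smaller than this maximum.

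In this article, we bypass the maximum. Each unwanted parameter value is compared directly with a rescaled copy of itself, and the likelihood ratio turns out to be the same for all of them. The ingredients have precedents. Our multipliers $1\pm\delta$ are an exponential tilting in the manner of Chernoff [2], and Wang and Ramdas [11, Lemma 2.1] use exactly these multipliers to test an inequality between two cell probabilities. Bounding a mixture from below on a shrunken simplex is the device of Blum and Kalai [1] for universal portfolios. Uniform lower bounds on prior mass are used in [4], and pairing a test with a prior mass condition is the strategy of Schwartz [10]. Our contribution is the pointwise combination of these ideas, which we have not seen used for this theorem.

Section 2 states the theorem and describes the argument. Section 3 examines the assumption on the prior, and Section 4 compares the proofs. Complete proofs are given in the Appendix.

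## 2 Sharpening of $k$-NN classification results

### 2.1 Neighbor counts and Bayesian strength

Let $(\mathbf x_1,c_1),\ldots,(\mathbf x_N,c_N)$ be independent labeled observations from $J\ge2$ populations with prior probabilities $\pi_1,\ldots,\pi_J$ and continuous densities $f_1,\ldots,f_J$ on $\mathbb R^d$. Write $f=\sum_m\pi_mf_m$, and fix a point $\mathbf x$ with $f(\mathbf x)>0$. The true class probabilities at $\mathbf x$ are $P_m=\pi_mf_m(\mathbf x)/f(\mathbf x)$, and we put $\mathbf P=(P_1,\ldots,P_J)$.

Let $t_m$ be the number of observations of class $m$ among the $k$ nearest neighbors of $\mathbf x$ in a fixed norm, such as the Euclidean or a Mahalanobis norm. If $k\to\infty$ and $k/N\to0$, then

$$t_m/k\xrightarrow{P}P_m,\qquad m=1,\ldots,J. \tag{1}$$

This classical fact is quoted in [8] from [3], [9], and its usual proof is recalled at the end of the Appendix.

Let $\Pi$ be a prior probability distribution on the simplex $\Delta=\{\mathbf p: p_m\ge0,\ \sum_m p_m=1\}$. With the convention $0^0=1$, define

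$$L(\mathbf v)=\prod_{m=1}^J v_m^{t_m}\quad\text{for }\mathbf v\in[0,\infty)^J,\qquad Z=\int_\Delta L\,d\Pi .$$

Note that $L$ is defined off the simplex as well, and that it is nondecreasing in every coordinate. The Bayesian strength of class $j$ is

$$S(j\mid k)=\frac1Z\int_{\{p_j=\max_m p_m\}}L\,d\Pi .$$

Every prior considered below gives positive mass to the interior of $\Delta$, so $Z>0$.

### 2.2 Convergence of the strength function

We say that $\Pi$ has *full support* if it gives positive mass to every nonempty relatively open subset of $\Delta$. Every prior with a positive density has full support.

**Theorem 2.1 :** *Assume that (i) $P_i>P_j$ for all $j\ne i$, and (ii) $k\to\infty$ and $k/N\to0$ as $N\to\infty$. If $\Pi$ has full support, then $S(i\mid k)\xrightarrow{P}1$ and $S(j\mid k)\xrightarrow{P}0$ for all $j\neq i$.*

The idea is as follows. If $p_j\ge p_i$, multiplying $p_i$ by $1+\delta$ and $p_j$ by $1-\delta$ does not increase the sum of the coordinates. It multiplies the likelihood by $(1+\delta)^{t_i}(1-\delta)^{t_j}$, which is free of $\mathbf p$ and exponentially large for a small fixed $\delta$. After a slight shrinking of all coordinates, the new vector is dominated by a set of probability vectors whose prior mass is bounded away from zero. Hence $Z$ is exponentially larger than $L(\mathbf p)$.

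The prior need not be symmetric or have a density, and some of the $P_m$ may be zero. As in [8], the neighbors enter only through (1). The theorem therefore also holds for any estimated or adaptive metric that satisfies (1).

## 3 Priors without full support

The statement printed in [8] mentions only the symmetry of the prior density $\pi(\mathbf p)$. Positivity enters in its proof, where Lemma 2.1 of that paper, stated for a positive function $g$, is applied with $g=\pi$. Theorem 2.1 above thus covers everything proved there. The next result, which is not needed for Theorem 2.1, settles the literal reading of the printed statement for each $J$.

**Theorem 3.1 :** *Consider priors having a density, under conditions (i) and (ii).*

*(a) The conclusion of Theorem 2.1 holds if every neighborhood of $\mathbf P$ has positive prior mass.*

*(b) For $J=2$, it holds for every symmetric prior density.*

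*(c) For every $J\ge3$, there are a symmetric prior density and populations with $\mathbf P=(2/3,1/3,0,\ldots,0)$ such that*

$$S(2\mid k)\xrightarrow{P}\frac{(4/3)^{J-2}-1}{2^{J-2}-1}>0 .$$

The support condition in (a) is that of Freedman [5], and we include this part to show that the same argument reaches it. Part (c) shows that for $J\ge 3$ some assumption beyond symmetry is unavoidable. For instance, with three classes, the strength of an inferior class can converge to $1/3$.

## 4 Conclusions and discussion

The proof in [8] and the route through posterior consistency both need to know where the likelihood is largest, and how far it falls on a set away from that point. This calls for a constrained maximization or an information inequality, together with estimates that remain valid as the observed frequencies vary. The proof of Theorem 2.1 has none of these steps. Its key inequality holds for all counts, and uniformity in $\mathbf p$ is automatic because the gain in likelihood does not involve $\mathbf p$. The boundary of the simplex needs no separate treatment, since we never divide by a coordinate or take its logarithm. What remains is the sign of one derivative, a rounding, and the minimum of finitely many positive numbers.

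## Appendix

**Proof of Theorem 2.1 :** Fix $j\ne i$. The function $\delta\mapsto(1+\delta)^{P_i}(1-\delta)^{P_j}$ has value $1$ and derivative $P_i-P_j>0$ at zero. So we can choose $\delta\in(0,1)$, and then an integer $n>J$, such that

$$a(1+\delta)^{P_i}(1-\delta)^{P_j}>1,\qquad\text{where } a=1-J/n. \tag{2}$$

There are finitely many vectors $\mathbf r\in\{0,1/n,2/n,\ldots\}^J$ with $\sum_m r_m<1$. For each of them, $\{\mathbf q\in\Delta: q_m>r_m\text{ for all }m\}$ is nonempty and open in $\Delta$. Let $c>0$ be the smallest prior mass of these sets. Since $L$ is nondecreasing in every coordinate, $Z\ge cL(\mathbf r)$ for every such $\mathbf r$.

Now take any $\mathbf p\in\Delta$ with $p_j\ge p_i$. Multiply $p_i$ by $1+\delta$ and $p_j$ by $1-\delta$ to get a vector $\mathbf u$ with sum $1+\delta(p_i-p_j)\le1$. Round the coordinates of $a\mathbf u$ up to multiples of $1/n$ to get a vector $\mathbf r$ with sum less than $a+J/n=1$. Then

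$$Z\ \ge\ cL(\mathbf r)\ \ge\ cL(a\mathbf u)\ =\ c\,a^k(1+\delta)^{t_i}(1-\delta)^{t_j}\,L(\mathbf p). \tag{3}$$

Integrating this bound on $L(\mathbf p)/Z$ against the probability measure $\Pi$ gives

$$S(j\mid k)\ \le\ \int_{\{p_j\ge p_i\}}\frac{L}{Z}\,d\Pi\ \le\ \frac1c\Big[a(1+\delta)^{t_i/k}(1-\delta)^{t_j/k}\Big]^{-k}. \tag{4}$$

By (1) and (2), the bracket converges in probability to a constant greater than $1$. Hence $S(j\mid k)\xrightarrow{P}0$. Finally, $0\le1-S(i\mid k)\le\sum_{j\ne i}S(j\mid k)\xrightarrow{P}0$. □

**Proof of Theorem 3.1 :** (a) Fix $j\neq i$, and take $\delta$, $a$ and $\mathbf u$ as above. Write $\mathbf t=(t_1,\ldots,t_J)$. The weighted arithmetic-geometric mean inequality gives

$$\prod_{m:\,t_m>0}(ku_m/t_m)^{t_m/k}\le\sum_m u_m\le1,$$

that is, $L(\mathbf u)\le L(\mathbf t/k)$.

The set $\{\mathbf q\in\Delta:q_m>aP_m\text{ for all }m\}$ contains a neighborhood of $\mathbf P$, apart from boundary points of $\Delta$, which have prior mass zero. So for some $\eta>0$, the set $U=\{\mathbf q\in\Delta:q_m>aP_m+\eta\text{ for all }m\}$ has mass $c>0$. With probability tending to one, $at_m/k\le aP_m+\eta$ for all $m$. On this event,

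$$Z\ge c\,a^kL(\mathbf t/k)\ge cL(a\mathbf u)$$

for all the vectors $\mathbf u$ at once. Hence (4) holds on this event, and the conclusion follows as before.

(b) Write $s=p_i$ and $L(s)=s^{t_i}(1-s)^{t_j}$. First suppose that the interval $(1/2,P_i)$ has prior mass zero. When $t_i>t_j$, the reflection $s\mapsto1-s$, which is also used in [8], gives

$$S(j\mid k)=\frac1Z\int_{P_i}^1\Big(\frac{1-s}{s}\Big)^{t_i-t_j}L(s)\,\pi(s)\,ds\ \le\ (P_j/P_i)^{t_i-t_j}.$$

Since $t_i-t_j\xrightarrow{P}\infty$, we get $S(j\mid k)\xrightarrow{P}0$.

Otherwise, some interval $[\alpha,\beta]\subset(1/2,P_i)$ has mass $c>0$. With probability tending to one, $t_i/k>\beta$. In that case $L$ is increasing on $[0,\beta]$, and

$$S(j\mid k)\le\frac{L(1/2)}{cL(\alpha)}=\frac1c\Big[(2\alpha)^{t_i/k}(2-2\alpha)^{t_j/k}\Big]^{-k}.$$

The limit of the bracket exceeds $1$, because $s^{P_i}(1-s)^{P_j}$ is strictly increasing on $(0,P_i)$. So in both cases $1-S(i\mid k)=S(j\mid k)\xrightarrow{P}0$.

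(c) Let $\Pi$ be uniform on $\{\mathbf p\in\Delta:\max_mp_m\le1/2\}$. This set is symmetric, and it has positive volume for $J\ge3$. Take equal $\pi_m$ and continuous densities such that $f_1(\mathbf x)=2f_2(\mathbf x)>0$, while $f_3,\ldots,f_J$ vanish near $\mathbf x$. The distance to the $k$th neighbor tends to zero in probability (see the proof of (1) below), so $t_1+t_2=k$ with probability tending to one. It therefore suffices to find the limit of $S(2\mid k)$ along nonrandom counts with $t_1+t_2=k\to\infty$ and $t_1/k\to2/3$.

Put $p_1=(1-y/k)/2$ and $p_2=(1-z/k)/2$, where $0\le y,z\le k$. The remaining coordinates sum to $(y+z)/(2k)$, so they lie in a simplex whose volume is proportional to $(y+z)^{J-3}$. Let $h_k(y,z)\in[0,1]$ be the fraction of this simplex on which they are all at most $1/2$. Then $h_k=1$ when $y+z\le k$, and the posterior density of $(y,z)$ on $[0,k]^2$ is proportional to

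$$h_k(y,z)\,(y+z)^{J-3}(1-y/k)^{t_1}(1-z/k)^{t_2}.$$

This converges pointwise to $(y+z)^{J-3}e^{-(2y+z)/3}$, and for large $k$ it is bounded by the integrable function $(y+z)^{J-3}e^{-(y+z)/4}$. For fixed $y\ne z$ and large $k$, the coordinate $p_2$ is the largest exactly when $z<y$. Dominated convergence and the substitution $(y,z)=(sw,s(1-w))$ now give

$$S(2\mid k)\ \to\ \frac{\int_{1/2}^1\int_0^\infty s^{J-2}e^{-s(1+w)/3}\,ds\,dw}{\int_0^1\int_0^\infty s^{J-2}e^{-s(1+w)/3}\,ds\,dw}
=\frac{\int_{1/2}^1(1+w)^{1-J}\,dw}{\int_0^1(1+w)^{1-J}\,dw}
=\frac{(4/3)^{J-2}-1}{2^{J-2}-1}.\qquad\square$$

**Proof of (1) :** Every ball around $\mathbf x$ has positive probability under $f$. Since $k/N\to0$, the law of large numbers shows that it contains at least $k$ observations with probability tending to one. Thus the distance to the $k$th neighbor tends to zero in probability.

Given $\mathbf x_1,\ldots,\mathbf x_N$, the labels are independent. So $t_m/k$ has conditional variance at most $1/(4k)$, and its conditional mean is the average of $\pi_mf_m/f$ over the $k$ neighbors. By continuity at $\mathbf x$, this mean converges to $P_m$ in probability. Chebyshev's inequality completes the proof. □
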